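# Second-Order Overflow Analysis of Queue-Aware Multi-user MIMO Systems with Two-timescale Feedback: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large deviation analysis describes the probability that the longest queue of a fading downlink exceeds $B$ as $e^{-IB+o(B)}$, and calls a scheduler optimal if it attains the best rate $I$. This paper determines the optimal $o(B)$ term. We treat a random-beamforming multi-user MIMO (MU-MIMO) downlink with a fixed number of users, where Rayleigh fading and light-tailed arrivals are i.i.d. over slots. We need a nondegeneracy condition, which we prove for almost every stabilizable vector of Poisson rates and for identical Poisson users at all loads near capacity. If the scheduler may be tuned to $B$, the least overflow probability is $B^{\kappa+o(1)}e^{-IB}$. For a single scheduler the correction is a cube root. For any $\varepsilon>0$, every scheduler has overflow probability at least $\exp(-IB+(c^*-\varepsilon)B^{1/3})$ for arbitrarily large $B$, and some scheduler stays below $\exp(-IB+(c^*+\varepsilon)B^{1/3})$ for all large $B$. We identify $\kappa$ and $c^*$ exactly. They are positive precisely when at least two users are critical for overflow, as is the case for identical Poisson users near capacity. Both limits are approached by two-timescale policies that know the statistics, with any fixed update period and with average feedback arbitrarily close to the least that such policies need for stability.

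## I. Introduction

Random beamforming lets a base station (BS) serve several users at once from short channel reports [2]. With bursty traffic, the BS should also use the queue lengths to decide who reports and who is served. Chen and Lau [1] proposed a two-timescale design for this purpose. A feedback list is refreshed every $T$ slots, and the beams are assigned in every slot by queue-weighted rates. They measured delay through the tail $\Pr(\max_kQ_k>B)=e^{-IB+o(B)}$ and studied how the decay rate of their policy depends on the number of users and on $T$.

The best decay rate is well understood for finite-state channels. Stolyar [3] proved that the exponential rule attains it, and Venkataramanan and Lin [4] approached it with polynomial weights. Sadiq and de Veciana [5] treated the sum of the queues. Gopalan, Caramanis and Shakkottai [6] found an optimal policy when one of several disjoint user groups reports in each slot. All these results leave a factor $e^{o(B)}$ undetermined. For response times in the M/G/1 queue, optimizing that factor has led to new policies [7]. We know of no corresponding result for a fading downlink, where two difficulties arise.

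- **Challenges in scheduler design.** The optimal rate singles out one weight vector, but the weights must move away from it to keep the queues balanced. Under continuous fading, every such move loses service. The losses accumulate along the whole path to overflow.
- **Challenges in delay analysis.** Sample path large deviations cannot see these losses. A sharp converse must also cover every history-dependent policy.

We resolve both difficulties for *regular* systems (Definition 1), with fading and arrivals i.i.d. over slots. Theorem 1 shows that regularity holds for almost all stabilizable Poisson rates. Let $P_\pi(B)$ be the long-run overflow probability of a policy $\pi$. Theorems 3 and 4 state that

$$\inf_\pi\ \limsup_{B\to\infty}\frac{\log P_\pi(B)+IB}{B^{1/3}}=c^*,\qquad \lim_{B\to\infty}\ \inf_\pi\frac{\log P_\pi(B)+IB}{\log B}=\kappa .$$

When at least two users are critical, both constants are positive. No policy is then within a polynomial factor of optimal at all buffer sizes. Neither constant depends on $T$, or on an average feedback budget that exceeds the minimum for stability.

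Several ideas are borrowed. Our formula for $I$ is a dual form of the rate in [3], [4], and we do not claim it as new. The cost of modulating a control along a curved boundary underlies the power-delay law of Berry and Gallager [8]. The form of $c^*$ and the differential equation in our converse follow Jaffuel's analysis of a branching random walk below a barrier [9]. The constant $\mu$ below is an ergodic constant of the type studied by Lasry and Lions [10], and the quadratic calculation behind $\kappa$ is in the spirit of risk-sensitive control [11]. Our drift arguments build on [12], [13].

Section II sets up the model and Section III constructs the algorithm. Section IV gives the two limit theorems, Section V evaluates the constants for identical users, and Section VI concludes. Proofs are in the appendices.

## II. System Model

### A. MU-MIMO Channel Model

A BS with $M$ antennas serves $K\ge2$ users with $N$ antennas each. The channel matrices $H_k$ have i.i.d. $\mathcal{CN}(0,1)$ entries and are independent over users and slots. In each slot the BS draws orthonormal beams $\phi_1,\dots,\phi_M$ independently of the channels. Antenna $n$ of user $k$ measures

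$$\mathrm{SINR}^i_{k,n}=\frac{|H_k^{(n)}\phi_i|^2}{\sum_{j\ne i}|H_k^{(n)}\phi_j|^2+1/\mathrm{snr}_k}.$$

As in [1], its report consists of its strongest beam $i_{k,n}$ and the rate $R_{k,n}=L^{-1}\log(1+\max_i\mathrm{SINR}^i_{k,n})$, where $L$ is the packet length. The BS gives each beam to at most one antenna that reported it.

Let $\mathcal R$ be the set of nonnegative vectors dominated by a convex combination of the service vectors available when all users report. For weights $p\ge0$, let $D^p$ be the service vector obtained by giving each beam to the largest $p_kR_{k,n}$, with ties broken in a fixed order. Then

$$h(p):=\max_{D\in\mathcal R}\langle p,D\rangle=\langle p,D^p\rangle=\sum_{i=1}^M\ \max_{(k,n):\,i_{k,n}=i}p_kR_{k,n},$$

where an empty maximum is zero. Write $\bar h=\mathbb Eh$ and $\Delta=\{u\ge0:\sum_ku_k=1\}$, and let $\mathbf 1$ be the all-ones vector.

### B. Bursty Source and Queue Model

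**Assumption 1 (Arrivals).** The arrival vectors $A(t)\ge0$ are i.i.d., independent of the channels, and have all exponential moments finite. Their mean $\lambda$ is stabilizable, that is, $\langle u,\lambda\rangle<\bar h(u)$ for all $u\in\Delta$.

The queues start empty and evolve as $Q(t+1)=Q(t)-D(t)+A(t)$. A *policy* chooses the departures $D(t)\in\mathcal R(t)$, $D(t)\le Q(t)$, from the entire past, all reports of slot $t$, and independent randomization. When a rule offers more service than there is backlog, the excess is unused. With $Q_{\max}=\max_kQ_k$, define

$$P_\pi(B)=\limsup_{t\to\infty}\frac1t\sum_{t'<t}\Pr(Q_{\max}(t')>B).$$

Our converses hold for all these policies.

### C. Two-timescale Scheduling with Reduced Feedback

A *two-timescale policy* selects a list of users at the start of each frame of $T$ slots (Stage I). In each slot it assigns the beams using only the reports of the listed users (Stage II). Its average feedback $\overline S$ is the upper long-run average of the expected list size.

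A *blind rule* draws each list from a fixed distribution, and assigns beams by a fixed randomized function of the list and the reports. It is *stabilizing* if its mean offered service exceeds $\lambda_k$ for every $k$. Such rules exist by Assumption 1. Let $S^*$ be the infimum of their mean list sizes.

By the usual averaging argument [14], $S^*$ is the infimum of the feedback of stable two-timescale policies. Indeed, the time averages of a stable policy are approached by blind rules, and mixing in a small share of a stabilizing rule makes the service inequalities strict.

### D. The Critical Weight

Define

$$\Lambda(p)=\log\mathbb E\,e^{\langle p,A\rangle-h(p)},\qquad I=\sup\{\theta\ge0:\Lambda\le0\text{ on }\theta\Delta\}.$$

The function $\Lambda$ is convex along rays, and $I>0$ by Assumption 1. If $I<\infty$, then $\max_{I\Delta}\Lambda=0$. A maximizer $p^*$ is a *critical weight*, and its support $J$ is the set of *critical users*. The *tilted law* at $p$ has density proportional to $e^{\langle p,A\rangle-h(p)}$.

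**Lemma 1 (Smoothness).** On the set of weights with a given support $J$, the function $\Lambda$ is $C^2$. Its gradient there is the tilted mean of $(A-D^p)_J$, and the tilted covariance of this vector is positive definite.

*Proof:* See Appendix A. ∎

At a critical weight, the gradient in the coordinates $J$ equals $v\mathbf 1$ for some $v$. Convexity along the ray gives $v>0$. Let $\Sigma$ be the tilted covariance at $p^*$, and let $G$ be minus the Hessian of $\Lambda$ at $p^*$ in the coordinates $J$. As an argument of $\Lambda$ or $h$, the symbol $p_J$ means $p$ with its other coordinates set to zero.

**Definition 1 (Regular system).** The system is *regular* if Assumption 1 holds, $I<\infty$, and:

- (R1) the critical weight is unique;
- (R2) $G$ is positive definite on $\mathbf 1^\perp\subset\mathbb R^J$;
- (R3) for some $c>0$ and all $p\ge0$ near $p^*$, $\Lambda(p)\le\Lambda(p_J)+(v-c)\sum_{k\notin J}p_k$.

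Condition (R3) is vacuous when all users are critical.

**Theorem 1 (Regularity is typical).** Let the users have independent Poisson arrivals.

(a) The system is regular for Lebesgue-almost every stabilizable $\lambda$.

(b) Let $u^0\in\Delta$ be strictly positive, and let $\lambda^0=\nabla\bar h(u^0)$ be the corresponding boundary point of the capacity region. For every stabilizable $\lambda$ close enough to $\lambda^0$, the system is regular and all users are critical.

*Proof:* See Appendix A. ∎

From now on the system is regular.

## III. The Queue-Aware Tube Scheduling Algorithm

### A. Level and Imbalance

Put $w=p^*/I$. We split a state $z$ into its *level* $s=\langle w,z\rangle$ and its *imbalance* $y=z-s\mathbf 1$. Functions of the imbalance are extended to be constant along $\mathbf 1$, so their gradients lie in $\mathbf 1^\perp$.

On $\mathcal Y=\{\xi\in\mathbb R^J:\langle w,\xi\rangle=0\}$, define

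$$\mathcal Ag=\tfrac12\operatorname{tr}(\Sigma\nabla^2g),\qquad \mathcal Lg=\mathcal Ag-\tfrac12\nabla g^\top G\,\nabla g .$$

Let $\Omega=\{\xi\in\mathcal Y:I\max_k\xi_k<1\}$, which is a bounded simplex. Let $\gamma_1,\dots,\gamma_{|J|-1}$ be the eigenvalues of the quadratic form $G$ relative to $\Sigma$ on $\mathbf 1^\perp$, and let $\gamma_-$ and $\gamma_+$ be the smallest and the largest. Our constants are

$$\kappa=\frac12\sum_j\frac1{\gamma_j},\qquad \mu=\sup_g\ \min_{\overline\Omega}\mathcal Lg,\qquad c^*=\frac32\Big(\frac{6\mu}{v}\Big)^{1/3}.\tag{1}$$

The supremum is over functions that are smooth near $\overline\Omega$. If $|J|=1$, all three constants are zero.

### B. Barrier Profiles

A *profile* is a smooth function $g_J\ge0$ on a bounded open set $O_J\subset\mathcal Y$ containing $0$, with the following properties. It tends to infinity at $\partial O_J$, and with $d$ the distance to $\partial O_J$,

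$$|\nabla g_J|\le Cd^{-2},\qquad \|\nabla^2g_J\|\le Cd^{-3},\qquad |\nabla g_J|\ge cd^{-2}\ \text{ for small }d.\tag{2}$$

Here and below, $c$ and $C$ are positive constants that may change between lines. If $|J|=1$, we take $g_J=0$.

**Lemma 2 (Near-optimal profiles).** Let $|J|\ge2$, and let $\nu$ be the principal Dirichlet eigenvalue of $-\mathcal A$ on $\Omega$. Then $\nu/\gamma_+\le\mu\le\nu/\gamma_-$. For every $\varepsilon>0$ there is a profile with $O_J\subset\Omega$ and $\mathcal Lg_J\le\mu+\varepsilon$.

*Proof:* See Appendix B. ∎

We extend a profile to all users, on $O=O_J\times(-1/I,1/I)^{J^c}$, by

$$g(\xi)=g_J(\xi_J)+\sum_{k\notin J}g_0(\xi_k),\qquad g_0(x)=\frac{(Ix)^4}{1-(Ix)^2}.\tag{3}$$

The gradients of the summands lie in linearly independent subspaces, so $g$ satisfies (2) on $O$.

### C. The Algorithm

A *width* is a smooth function $r$ on $[s_0,\infty)$ with

$$r\ge r_0,\qquad r^2\le C_0s,\qquad |r^{(j)}|\le C_0r^{1-2j}\quad(j=1,2,3).\tag{4}$$

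Put $\vartheta=-vrr'$. Given $\alpha>0$, define on the *tube* $\mathcal T=\{s\mathbf 1+r(s)\xi:s\ge s_0,\ \xi\in O\}$ the function

$$\Psi(z)=Is-a(s)+g\big(y/r(s)\big),\qquad a'=\frac{\alpha}{vr^2},\tag{5}$$

with $a(s_0)=0$. Our Lyapunov function is the least value of $\Psi$ at a tube point above the queue vector:

$$\Phi(q)=\min\{\Psi(z):z\in\mathcal T,\ z\ge q\}.$$

Let $z(q)$ be the lexicographically smallest minimizer, and let $\hat s(q)$ be its level.

**Algorithm 1 (Tube scheduling).** Fix a threshold $Q_0$ and a stabilizing blind rule with mean list size $S_0$.

1. If $Q_{\max}\le Q_0$ at the start of a frame, use the blind rule for that frame. Otherwise list all users.
2. In each slot of a frame with the full list, set $p=\nabla\Psi(z(Q))$ if $\hat s(Q)\ge2s_0$, and $p=\mathbf 1$ otherwise.
3. Offer the service $D^p$.

**Theorem 2 (Performance of Algorithm 1).** Fix a profile, the blind rule, and $T,C_0,\alpha,\eta>0$. For all large enough $r_0$, the following holds. If the width satisfies (4) and

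$$\mathcal Lg_J(\xi)+\vartheta(s)\langle\xi,\nabla g_J(\xi)\rangle\le\alpha-\eta\qquad(s\ge s_0,\ \xi\in O_J),\tag{6}$$

then the algorithm is well defined, and

$$\limsup_{t\to\infty}\frac1t\sum_{t'<t}\mathbb E\,\frac{e^{\Phi(Q(t'))}}{r(\hat s(Q(t')))^2}\le C_1,\qquad \overline S\le S_0+\frac{C_2}{Q_0}.\tag{7}$$

The constants depend on the width only through $s_0$, $r_0$ and $C_0$. The constant $C_2$ does not depend on $Q_0$.

*Proof:* See Appendix D, which uses the one-slot estimate of Appendix C. ∎

## IV. Second-Order Delay Analysis for the Worst Case User

### A. One Policy for All Buffer Sizes

**Theorem 3 (Cube-root law).** In a regular system, every policy $\pi$ satisfies

$$\limsup_{B\to\infty}\frac{\log P_\pi(B)+IB}{B^{1/3}}\ge c^*.$$

For every $T\ge1$ and $\varepsilon>0$, there is a two-timescale policy with period $T$ and $\overline S\le S^*+\varepsilon$ for which this upper limit is at most $c^*+\varepsilon$.

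*Proof:* See Appendix E. ∎

**Remark 1 (Interpretation of the exponent).** Holding the imbalance within $r\Omega$ adds about $\mu/(vr^2)$ to $\log P_\pi(B)$ per unit of level. Allowing that imbalance lets the longest queue reach $B$ early, which adds $r(B)$. With $r=\rho s^{1/3}$, the total is $(\rho+3\mu/(v\rho^2))B^{1/3}$. Its minimum over $\rho$ is $c^*B^{1/3}$.

### B. Policies Tuned to the Buffer Size

**Theorem 4 (Polynomial prefactor).** In a regular system, as $B\to\infty$,

$$P^*(B):=\inf_\pi P_\pi(B)=B^{\kappa+o(1)}e^{-IB}.$$

For any fixed $T\ge1$ and $\varepsilon>0$, the same holds when the infimum is restricted to two-timescale policies with period $T$ and $\overline S\le S^*+\varepsilon$.

*Proof:* See Appendix F. ∎

The two theorems and Lemma 2 give the following.

**Corollary 1 (No uniformly optimal policy).** In a regular system with $|J|\ge2$, every policy satisfies

$$\limsup_{B\to\infty}B^{-1/3}\log\frac{P_\pi(B)}{P^*(B)}\ge c^*>0.$$

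These results have three consequences for design.

- *Gain from knowing the buffer size.* When $|J|\ge2$, tuning to $B$ reduces the correction from order $B^{1/3}$ to order $\log B$.
- *Impact of the update period.* The bound given in [1] weakens as $T$ grows. The optimum does not depend on a fixed $T$, at either first or second order.
- *Impact of the feedback budget.* Any average budget above $S^*$ suffices, provided that all users may report in the rare frames with a long queue.

## V. Explicit Results for Identical Users

Take equal SNRs and independent Poisson arrivals of equal rate, as in [1]. By Theorem 1(b) with $u^0=\mathbf 1/K$, the system is regular at all loads close enough to capacity. Symmetry and uniqueness give $p^*=(I/K)\mathbf 1$.

The forms $\Sigma$ and $G$ are invariant under permutations. On $\mathbf 1^\perp$ they are therefore multiples $\sigma^2$ and $\gamma\sigma^2$ of the identity. The two bounds in Lemma 2 coincide, and

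$$\kappa=\frac{K-1}{2\gamma},\qquad c^*=\frac32\left(\frac{3\sigma^2I^2\nu_K}{\gamma v}\right)^{1/3}.$$

Here $\nu_K$ is the principal Dirichlet eigenvalue of minus the Laplacian on the regular simplex $\{y\in\mathbf 1^\perp:\max_ky_k<1\}$. For $K=2$ this set is an interval of length $2\sqrt2$, so $\nu_2=\pi^2/8$. For $K=3$ it is an equilateral triangle of side $3\sqrt2$, so $\nu_3=8\pi^2/27$.

## VI. Conclusions

We have determined the second-order term of the optimal overflow probability in regular random-beamforming downlinks with i.i.d. slots. It is $\kappa\log B$ for policies tuned to the buffer size. For a single policy it is $c^*B^{1/3}$, in the upper-limit sense of Theorem 3. Two-timescale policies with nearly minimal average feedback approach both limits.

The policies use the channel and arrival statistics and solve a $K$-dimensional minimization in each full-list slot. Correlated fading, a hard cap on the list size, and non-regular systems are not covered.

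## Appendix A: Proofs of Lemma 1 and Theorem 1

**Law of the reports.** Whatever the beams, the gains $|H_k^{(n)}\phi_i|^2$ are i.i.d. unit exponentials. By symmetry, all indices $i_{k,n}$ and rates $R_{k,n}$ are independent, and the indices are uniform.

For one antenna, the sum of the gains has a gamma distribution function $F_\Gamma$. It is independent of the largest gain's share $U$ of that sum. Hence, with $F_\Gamma(\infty)=1$,

$$\Pr(\max_i\mathrm{SINR}^i_{k,n}\le x)=\mathbb E\,F_\Gamma\!\left(\frac{x}{\mathrm{snr}_k\,[U-x(1-U)]^+}\right).$$

Differentiation under the expectation gives a continuous positive density on $(0,\infty)$. This density is at most $M$ times that of a single SINR, whose tail is $e^{-x/\mathrm{snr}_k}(1+x)^{1-M}$ [2]. So $R_{k,n}$ has all exponential moments. Its distribution function $F_k$ has a continuous positive density $f_k$, and $xf_k(x)$ is bounded.

**Lemma 1.** Delete the users outside $J$. For $\theta\ge0$ and $u>0$, put $Z_\theta(u)=\mathbb E\int_0^{h(u)}e^{-\theta x}dx$. Ties have probability zero, so

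$$\partial_kZ_\theta=\mathbb E[e^{-\theta h(u)}D^u_k].$$

Given the indices, the beams are independent. Splitting by the winner of each beam writes $\partial_kZ_\theta$ as a finite combination of products of integrals

$$\int_0^\infty x^{l}e^{-\theta u_jx}f_j(x)\prod_{(j',n')}F_{j'}(u_jx/u_{j'})\,dx,\qquad l\in\{0,1\}.$$

The product runs over the other antennas that report the beam. By dominated convergence, these integrals are $C^1$ in $u$, with derivatives jointly continuous in $(\theta,u)$. Since $\mathbb Ee^{-h}=1-Z_1$, this proves smoothness and the gradient formula.

Under the tilted law, $A$ and $D^p$ are independent. With positive probability all antennas report beam 1 and user $j$ wins it. On this event only $D^p_j$ is nonzero, and it is not constant. Thus no nonzero linear form in $D^p$ is constant, and the covariance is positive definite.

**Theorem 1(b).** For nonzero Poisson rates, $I<\infty$ by Jensen's inequality. At $\theta=0$ the factors from the other beams sum to one, so the integrals above give $\partial_j\partial_k\bar h<0$ for $j\ne k$. Homogeneity gives $\nabla^2\bar h(u)u=0$. Therefore

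$$\delta^\top\nabla^2\bar h(u)\,\delta=\sum_{j<k}|\partial_j\partial_k\bar h|\,u_ju_k\Big(\frac{\delta_j}{u_j}-\frac{\delta_k}{u_k}\Big)^2>0\qquad(0\ne\delta\perp\mathbf 1).$$

So the concave function $\langle u,\lambda^0\rangle-\bar h(u)$ has a unique, nondegenerate maximum on $\Delta$, at $u^0$, with value zero.

For fixed $\theta>0$ and $\lambda$ near $\lambda^0$,

$$\Lambda(\theta u^0)\ge\sum_k\lambda_k(e^{\theta u_k^0}-1)-\theta\bar h(u^0)>0.$$

Hence $I\to0$ as $\lambda\to\lambda^0$. Then $\Lambda(Iu)/I\to\langle u,\lambda^0\rangle-\bar h(u)$, uniformly on $\Delta$ and in $C^2$ near $u^0$. Its maximizer is thus eventually unique, strictly positive and nondegenerate.

**Theorem 1(a).** Write $\Lambda(p)=\sum_k\lambda_k(e^{p_k}-1)+\Gamma(p)$.

*(R1).* The function $I(\lambda)$ is nonincreasing in each coordinate, so its partial derivatives exist almost everywhere. Fix such a $\lambda$ and a critical weight $p^*=Iw$.

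For nearby rates, the positive root $\theta$ of $\Lambda(\theta w)=0$ is differentiable in the rates. It bounds $I$ from above, with equality at $\lambda$. Hence $\partial_kI=-(e^{p_k^*}-1)/v$, that is, $p_k^*=\log(1+v|\partial_kI|)$. The equation $\sum_kp^*_k=I$ determines $v$, and so determines $p^*$.

*(R2).* Fix $J$. For $p$ with support $J$, the equations $\Lambda(p)=0$ and $\partial_k\Lambda(p)=v$ for $k\in J$ read

$$\lambda_ke^{p_k}=v-\partial_k\Gamma,\qquad \sum_{k\in J}(v-\partial_k\Gamma)(1-e^{-p_k})+\Gamma=0.$$

They define $v$ and $\lambda_J=\Xi(p)$ as $C^1$ functions of $p$.

At a critical weight, $G$ is positive semidefinite on $\mathbf 1^\perp$. If it is degenerate, then $G\delta=b\mathbf 1$ for some $b$ and some $0\ne\delta\perp\mathbf 1$. Differentiating the equations along $\delta$ gives

$$e^{p_k}\dot\lambda_k=\dot v+b,\qquad \sum_{k\in J}(e^{p_k}-1)\dot\lambda_k=0.$$

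Thus $\dot\lambda=0$, and $\lambda_J$ is a critical value of $\Xi$. By Sard's theorem for $C^1$ maps between spaces of equal dimension, these values form a null set.

*(R3).* For $u$ supported off $J$, let $h^0(u)$ be the part of $h(u)$ from beams that no user in $J$ reports. Let $\mathbb E^*$ be the tilted expectation at $p^*$, and put

$$v'=\max\{\langle u,\lambda\rangle-\mathbb E^*h^0(u):u\in\Delta,\ u_J=0\}.$$

Since $h(p)\ge h(p_J)+h^0(p_{J^c})$, we have

$$\Lambda(p)\le\Lambda(p_J)+(v'+o(1))\sum_{k\notin J}p_k\qquad(p\to p^*).$$

Take a maximizing $u$ and $p=(1-t/I)p^*+tu\in I\Delta$. Almost surely the inequality for $h$ is an equality for all small $t$. Dominated convergence then gives $0\ge\Lambda(p)=(v'-v)t+o(t)$, so $v'\le v$.

It remains to exclude $v'=v$. A regular value $\lambda_J$ has countably many preimages $p^*$. Each fixes $v$ and $\mathbb E^*h^0$, while $v'$ increases at unit rate when $\lambda_{J^c}$ moves along $\mathbf 1$. So $v'=v$ only on a null set of $\lambda_{J^c}$. Fubini's theorem and a union over $J$ finish the proof. ∎

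## Appendix B: Proof of Lemma 2

**Bounds on $\mu$.** For smooth $g$,

$$-e^{\gamma g}\mathcal Ae^{-\gamma g}=\gamma\Big(\mathcal Ag-\frac\gamma2\nabla g^\top\Sigma\nabla g\Big).\tag{8}$$

The right side is at least $\gamma_-\mathcal Lg$ for $\gamma=\gamma_-$, and at most $\gamma_+\mathcal Lg$ for $\gamma=\gamma_+$.

Let $\psi>0$ be the principal eigenfunction on $\Omega$. The choice $g(\xi)=-\gamma_+^{-1}\log\psi(\xi/(1+\varepsilon))$ gives $\mu\ge\nu/(\gamma_+(1+\varepsilon)^2)$. Conversely, for any $g$, the function $\psi e^{\gamma_-g}$ has an interior maximum. At that point the left side of (8), with $\gamma=\gamma_-$, is at most $\nu$. Hence $\mu\le\nu/\gamma_-$.

**A periodic problem.** We use the following case of [15, Theorem 5]. For every smooth periodic $f\ge0$, there are a constant $\mu'$ and a periodic $C^2$ function $u$ with $\mathcal Lu=\mu'-f$. A linear change of variables turns $\mathcal A$ into a multiple of the Laplacian, as required there. Elliptic regularity makes $u$ smooth.

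Let $\Omega_j=(1+j\varepsilon)\Omega$, and work on a torus whose period cell contains $\Omega_5$. For $j=1,3,4$, choose a smooth $\zeta_j$ with values in $[0,1]$ that equals $0$ on $\Omega_{j-1}$ and $1$ off $\Omega_j$. Take $f=(\mu+1)\zeta_1+b\zeta_3$ with $b$ large.

We have $\mu'\le\mu$ by (1), and $\mu'\ge0$ by evaluating the equation at a minimum of $u$. Therefore:

- $\mathcal Lu\le\mu$ everywhere, and $|\mathcal Lu|\le\mu+1$ on $\Omega_2$;
- $\mathcal Lu<0$ off $\Omega_1$, and $\mathcal Lu\le-b$ off $\Omega_3$.

**Oscillation on $\Omega_1$.** By (8), the functions $\psi_\pm=e^{-\gamma_\pm u}$ satisfy $\mathcal A\psi_-\le C\psi_-$ and $\mathcal A\psi_+\ge-C\psi_+$ on $\Omega_2$. Take a ball $V$ whose fourfold dilate lies in $\Omega_2$.

The weak Harnack inequality [16, Theorem 9.22] gives $\|\psi_-\|_{L^l(2V)}\le C\inf_{2V}\psi_-$ for some $l>0$. The local maximum principle [16, Theorem 9.20] gives $\sup_V\psi_+\le C\|\psi_+\|_{L^{l'}(2V)}$ for every $l'>0$. With $l'\gamma_+=l\gamma_-$, they yield $\sup_V\psi_+\le C\inf_V\psi_+$. A chain of balls bounds the oscillation of $u$ on $\Omega_1$ independently of $b$.

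**Growth outside.** Fix a small $c>0$, and let $x$ minimize $u-c\sqrt b\,\zeta_4$. For large $b$,

$$\mathcal Lu(x)\ge\mathcal L(c\sqrt b\,\zeta_4)(x)>-b,$$

so $x\in\Omega_3$. There $\zeta_4=0$, so $x$ is a local minimum of $u$. Then $\mathcal Lu(x)\ge0$, which forces $x\in\Omega_1$. With $u_0=\sup_{\Omega_1}u$, we obtain $u\ge u_0-C+c\sqrt b$ on $\partial\Omega_4$.

**The barrier.** For large $b$, Sard's theorem provides a regular value $u_1$ of $u$ with

$$u_0+\frac1{\gamma_-\sqrt\varepsilon}<u_1<\min_{\partial\Omega_4}u.$$

On $\{\xi\in\Omega_4:u<u_1\}$, put $g_J=\chi(u)$, where $\chi(t)=t+\gamma_-^{-2}(u_1-t)^{-1}$. Since $u_1$ is a regular value, (2) holds. Moreover,

$$\chi''=2\gamma_-(\chi'-1)^{3/2}\le\gamma_-\chi'(\chi'-1).$$

It follows that

$$\mathcal Lg_J=\chi'\mathcal Lu+\tfrac12\chi''\,\nabla u^\top\Sigma\nabla u-\tfrac12\chi'(\chi'-1)\,\nabla u^\top G\nabla u\le\chi'\mathcal Lu.$$

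This is negative off $\Omega_1$. On $\Omega_1$ we have $\chi'\le1+\varepsilon$, so it is at most $(1+\varepsilon)\mu$.

Finally, add a constant to make $g_J\ge0$, and shrink the domain by the factor $1+4\varepsilon$. The result is a profile inside $\Omega$ with $\mathcal Lg_J\le(1+4\varepsilon)^2(1+\varepsilon)\mu$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

## Appendix C: A One-Slot Estimate

Lemma 1 and (R3) give, for $p=p^*+\delta\ge0$ and $\delta\to0$,

$$\Lambda(p)\le v\langle\mathbf 1,\delta\rangle-c\sum_{k\notin J}\delta_k-\tfrac12\delta_J^\top G\delta_J+o(|\delta|^2),\tag{9}$$

with equality when $\delta$ is supported on $J$. If $p\in I\Delta$, then $\delta_J$ is within distance $\sum_{k\notin J}\delta_k$ of $\mathbf 1^\perp$. So (R1), (R2) and compactness yield

$$\Lambda(p)\le-c|p-p^*|^2\qquad(p\in I\Delta).\tag{10}$$

Put $Y=\sum_kA_k+\sum_{k,n}R_{k,n}$. For every $D\in\mathcal R$, the increment $X=A-D$ has $|X|_1\le Y$. With $\ell=4\log r$,

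$$\mathbb E[e^{CY};Y>\ell]\le e^{-\ell}\,\mathbb Ee^{(C+1)Y}=O(r^{-4}).\tag{11}$$

Consider any function of the form (5), with general $g$, $r$ and real $\alpha$. At a point $z$, write $r=r(s)$ and $\xi=y/r$. Then

$$p:=\nabla\Psi(z)=p^*+\frac{\nabla g(\xi)}r+\frac{\vartheta\langle\xi,\nabla g(\xi)\rangle-\alpha}{vr^2}\,w.\tag{12}$$

Call $z$ *tame* with constant $C'$ if $\Psi$ is defined on the ball $|z'-z|_1\le\ell$ and, throughout that ball,

$$|\alpha|\le C',\qquad |r^{(j)}|\le C'r^{1-2j},\qquad (1+|\xi|)^j\|\nabla^jg(\xi)\|\le C'\quad(j=1,2,3).$$

Write $\mathcal M(D)=\mathbb E[e^{\Psi(z+X)-\Psi(z)};Y\le\ell]$.

**Lemma 3.** The following hold as $r\to\infty$, uniformly over tame points with a fixed constant.

(a) Suppose the users outside $J$ are deleted. Every $D\in\mathcal R$ chosen from the reports and independent randomization satisfies

$$\mathcal M(D)\ge1+\frac{\mathcal Lg+\vartheta\langle\xi,\nabla g\rangle-\alpha-o(1)}{r^2},\qquad \mathcal M(D)\ge\mathbb Ee^{\langle p^*,X\rangle}-O(1/r).$$

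(b) If $g$ has the form (3) and $p\ge0$, then

$$\mathcal M(D^p)\le1+\frac{\mathcal Lg_J+\vartheta\langle\xi_J,\nabla g_J\rangle-\alpha+o(1)}{r^2}.$$

*Proof:* Each derivative of $g(y/r(s))$ in $y$ contributes a factor $O(r^{-1})$, and each derivative in $s$ a factor $O(r^{-2})$. Also $a^{(j)}=O(r^{-2j})$. So on $\{Y\le\ell\}$,

$$\Psi(z+X)-\Psi(z)=\langle p,X\rangle+\frac{X^\top\nabla^2g(\xi)X}{2r^2}+O\big(r^{-3}(1+Y)^3\big).$$

Exponentiating and using (11) gives, uniformly in $D$,

$$\mathcal M(D)=\mathbb Ee^{\langle p,X\rangle}+\frac{\mathbb E[e^{\langle p,X\rangle}X^\top\nabla^2g(\xi)X]}{2r^2}+O(r^{-3}).\tag{13}$$

Since $p-p^*=O(1/r)$, the second bound in (a) follows. For the other two bounds, it suffices to show that every sequence with $r\to\infty$ has a subsequence on which they hold.

For (a), the gap $\mathbb Ee^{\langle p,X\rangle}-e^{\Lambda(p)}$ is nonnegative, because $\langle p,D\rangle\le h(p)$. If $r^2$ times the gap tends to infinity, the bound is immediate. Otherwise the gap tends to zero along a subsequence, so $\langle p^*,D\rangle\to h(p^*)$ in probability. Almost surely, $D^{p^*}$ is the unique maximizer of $\langle p^*,\cdot\rangle$ on $\mathcal R$. Hence $D\to D^{p^*}$ in probability.

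By dominated convergence,

$$\mathbb E[e^{\langle p,X\rangle}XX^\top]\to\Sigma+v^2\mathbf 1\mathbf 1^\top.$$

Since $\nabla^2g\,\mathbf 1=0$, the second term of (13) is $(\mathcal Ag+o(1))/r^2$. The equality case of (9), applied to (12), completes (a).

For (b), the first term of (13) is $e^{\Lambda(p)}$, and $p_k=g_0'(\xi_k)/r\ge0$ for $k\notin J$. If some $g_0'(\xi_k)$ stays away from zero along a subsequence, then (9) gives $r^2(e^{\Lambda(p)}-1)\to-\infty$, and the bound follows.

Otherwise $\xi_k\to0$ for all $k\notin J$. Since $g_0'(0)=g_0''(0)=0$, the first two derivatives of $g$ differ from those of $g_J$ by $o(1)$. Also $D^p_J\to D^{p^*}_J$ almost surely. So the second term of (13) is $(\mathcal Ag_J+o(1))/r^2$, and (9) completes (b). ∎

## Appendix D: Proof of Theorem 2

**Basic properties.** For large $r_0$, conditions (4) imply the following on $\mathcal T$:

$$a'\le I/2,\qquad |r'\xi_k|\le\tfrac12,\qquad \ell\le s/2\le z_k\le2s.$$

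Thus $\Psi\ge Is/2$, and $\Psi$ has compact sublevel sets. So the minimum defining $\Phi$ exists, and $\Phi(q)\ge Iq_{\max}/4$. Also $\Phi(0)\le Is_0+g(0)$.

Raising the level of a tube point by $2t$ at fixed $\xi$ raises every coordinate by at least $t$, and raises $\Psi$ by at most $2It$. Hence

$$|\Phi(q)-\Phi(q')|\le2I|q-q'|_\infty.\tag{14}$$

Call $q$ *small* if $\hat s(q)<2s_0$. In that case $q_{\max}\le4s_0$.

**The minimizer.** Suppose $q$ is not small, and put $z=z(q)$. Each coordinate of $z$ can be raised slightly without leaving the feasible set, so $p=\nabla\Psi(z)\ge0$.

Put $\delta=\nabla g(\xi)/r$. By (12), $p=p^*+\delta+O(|\delta|/r+r^{-2})$. The coordinates of $\delta$ sum to zero, so $p\ge0$ forces $|\delta|\le C$. By (2), the distance $d$ from $\xi$ to $\partial O$ is then at least $cr^{-1/2}$.

On the ball of radius $\ell$ about $z$, the scaled imbalance moves by $O(\ell/r)=o(d)$, and the level stays at least $s_0$. The ball therefore lies in $\mathcal T$, and on it

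$$\|\nabla^2\Psi\|\le Cd^{-3}r^{-2}\le Cr^{-1/2}.\tag{15}$$

Let $D$ be the offered service and $Q'=[q-D]^++A$ the next state. On $\{Y\le\ell\}$ we have $D\le z$, so $Q'\le z+X$. Hence

$$\Phi(Q')-\Phi(q)\le\Psi(z+X)-\Psi(z)\qquad\text{on }\{Y\le\ell\}.\tag{16}$$

**Exponential drift.** First let $d\le d_0$, for a small constant $d_0$. Then $|\delta|$ is comparable to $d^{-2}/r$, so the Hessian in (15) is at most $Cd|\delta|^2$. The point $\hat p=Ip/|p|_1\in I\Delta$ satisfies

$$|\hat p-p|\le C|\delta|/r\le Cd^2|\delta|^2,\qquad |\hat p-p^*|\ge|\delta|/2.$$

Since $\Lambda$ is locally Lipschitz, (10) gives $\Lambda(p)\le-c|\delta|^2+Cd^2|\delta|^2$. By (15), the Taylor remainder of $\Psi$ is bounded on $\{Y\le\ell\}$. Therefore

$$\mathcal M(D^p)\le e^{\Lambda(p)}+Cd|\delta|^2\le1-c|\delta|^2\le1-\eta/r^2,$$

provided $d_0$ is small enough.

Fix this $d_0$. Points with $d>d_0$ are tame with a common constant, so Lemma 3(b) and (6) apply to them. Combining both cases with (11), (14) and (16), we find for large $r_0$ that

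$$\mathbb Ee^{\Phi(Q')}\le\Big(1-\frac\eta{2r^2}\Big)e^{\Phi(q)}$$

in every full-list slot whose state is not small.

In every other slot, the current and next queue lengths are at most $\max(4s_0,Q_0)$ plus the arrivals of the frame. By (14), such slots contribute a bounded amount to the expectations. So for all $t$,

$$\mathbb Ee^{\Phi(Q(t+1))}-\mathbb Ee^{\Phi(Q(t))}\le-\frac\eta2\,\mathbb E\frac{e^{\Phi(Q(t))}}{r(\hat s(Q(t)))^2}+C.$$

All terms are finite by (14). Summing over $t$ gives the first bound in (7).

**Feedback.** In a full-list slot whose state is not small, (15), (16) and Assumption 1 give

$$\mathbb E\Phi(Q')-\Phi(q)\le\langle p,\lambda\rangle-\bar h(p)+O(r^{-1/2})\le-c.$$

Now take a blind frame whose initial state is not small. If the sum of $Y$ over the frame is at most $\ell$, then (16) holds for the whole frame, with $X$ replaced by its sum. Let $\bar D>\lambda$ be the blind rule's mean offered service. The drift of $\Phi$ over the frame is at most $T\langle p,\lambda-\bar D\rangle+O(r^{-1/2})\le-c$.

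By (14), the increments of $\Phi$ have bounded second moments. So over any frame that starts at $q$, the drift of $\Phi^2$ is at most $C-c\Phi(q)$, with constants independent of $Q_0$. The long-run mean of $\Phi$ at frame starts is thus at most $C/c$. Since $\Phi\ge Iq_{\max}/4$, the fraction of full-list frames is $O(1/Q_0)$. This is the second bound in (7). ∎

## Appendix E: Proof of Theorem 3

**Achievability.** Take a profile from Lemma 2, or $g_J=0$ if $|J|=1$. Put

$$\alpha=\mu+3\varepsilon,\qquad \eta=\varepsilon,\qquad \rho=(6\alpha/v)^{1/3},\qquad r(s)=\rho s^{1/3}.$$

For large $s_0$, conditions (4) hold and $\vartheta$ is uniformly small. Near $\partial O_J$, the left side of (6) is at most $Cd^{-3}-cd^{-4}<0$. Elsewhere $\nabla g_J$ is bounded. Hence (6) holds for large $s_0$.

Suppose $q_{\max}>B$. Since $z(q)\ge q$ and $I\max_k\xi_k<1$ on $O$, we have $\hat s+r(\hat s)/I>B$. As $r$ is increasing, this gives $\hat s\ge B-r(B)/I$. Also $\Phi(q)\ge I\hat s-a(\hat s)$, and $e^{Is-a(s)}/r(s)^2$ is increasing. So (7) gives, for large $B$,

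$$P_\pi(B)\le C\,r(B)^2e^{-IB+r(B)+a(B)}\le CB^{2/3}\exp\big(-IB+\tfrac32\rho B^{1/3}\big).$$

As $\varepsilon\to0$, we have $\frac32\rho\to c^*$. Taking $S_0$ near $S^*$ and then $Q_0$ large meets the feedback constraint.

**Converse.** If $|J|=1$, the claim follows from the converse of Theorem 4, which is proved independently below. So let $|J|\ge2$. We observe only the queues in $J$. This can only lower $Q_{\max}$, and their departures satisfy the hypothesis of Lemma 3(a) given the past.

Suppose the claim fails. Then for some $c_0\in(0,c^*)$,

$$P_\pi(B)\le Ce^{-IB+c_0B^{1/3}}\qquad(B\ge0).\tag{17}$$

Choose $\alpha\in(0,\mu)$ with

$$c_0<\tfrac32(6\alpha/v)^{1/3}=\min_{\rho>0}\Big(\rho+\frac{3\alpha}{v\rho^2}\Big).$$

By (1), there are $\eta>0$ and a function $g$, smooth near $\overline\Omega$, with $\mathcal Lg\ge\alpha+2\eta$ on $\overline\Omega$.

*Step 1: a tube that closes.* Solve

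$$\varrho'(x)=\frac{c_0}3(1+x)^{-2/3}-\frac\alpha{v\varrho(x)^2},\qquad\varrho(0)=c_0+2.$$

The ratio $\rho(x)=\varrho(x)(1+x)^{-1/3}$ satisfies

$$3(1+x)\rho'=c_0-\rho-\frac{3\alpha}{v\rho^2}\le-c.$$

So $\rho$ cannot stay positive forever, and $\varrho$ first reaches $1$ at a finite point $x_1$.

For large $n$, define $\Psi$ by (5) with $r(s)=n^{1/3}\varrho(s/n)$ and $a(0)=0$. The differential equation gives

$$r(s)+a(s)=c_0(s+n)^{1/3}+2n^{1/3}.\tag{18}$$

Put

$$\mathcal S=\{q\ge0:s\le nx_1,\ I\max_ky_k\le r(s)\}.$$

Let $\mathcal S^+$ be the set of nonnegative points within $|\cdot|_1$-distance $4\log n$ of $\mathcal S$. Let $W=e^\Psi$ on $\mathcal S^+$ and $W=0$ elsewhere. This is a bounded function.

*Step 2: the gain inside.* Points of $\mathcal S$ are tame with a constant independent of $n$, and $\vartheta=O(n^{-1/3})$. By Lemma 3(a), the conditional drift of $W(Q(t))$ is at least $cn^{-2/3}W$ on $\mathcal S$. Elsewhere it is at least $-W$.

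By (17), some fixed box holds the queue vector with lower long-run frequency at least $1/2$. For large $n$, this box lies in $\mathcal S$ and $W\ge c$ on it. The time average of the expected drift of a bounded function tends to zero. Hence

$$\limsup_{t\to\infty}\frac1t\sum_{t'<t}\mathbb E\big[W(Q(t'));\,Q(t')\in\mathcal S^+\setminus\mathcal S\big]\ge cn^{-2/3}.\tag{19}$$

*Step 3: the loss at the edge.* A point of $\mathcal S^+\setminus\mathcal S$ satisfies one of two conditions. Either $I\max_ky_k>r(s)$, or $s>nx_1$ and $r(s)\le n^{1/3}+1$. Since $q_{\max}=s+\max_ky_k$ and $\max_ky_k\ge0$, both cases give

$$Is\le Iq_{\max}-r(s)+n^{1/3}+1.$$

Also $q_{\max}\le s+n\le Cn$. By (18),

$$\Psi(q)\le Iq_{\max}-c_0q_{\max}^{1/3}-n^{1/3}+C.$$

Split the range of $q_{\max}$ into $O(n)$ unit intervals and apply (17) to each. The left side of (19) is then at most $Cne^{-n^{1/3}}$. This contradicts (19) for large $n$. ∎

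## Appendix F: Proof of Theorem 4

For $|J|\ge2$, define the positive definite quadratic form

$$m(\xi)=\max_{\delta\perp\mathbf 1}\{\langle\delta,\xi\rangle-\tfrac12\delta^\top G\delta\}\qquad(\xi\in\mathcal Y).$$

It satisfies $\mathcal Am=\kappa$ and $\nabla m^\top G\nabla m=\langle\xi,\nabla m\rangle=2m$. So for $g=\chi(m)$,

$$\mathcal Lg+\tfrac12\langle\xi,\nabla g\rangle=\kappa\chi'+m\chi'(1-\chi')+\tilde m\chi'',\tag{20}$$

where $\tilde m=\frac12\nabla m^\top\Sigma\nabla m\in[0,m/\gamma_-]$. If $|J|=1$, replace $\chi(m)$ below by the zero function. Fix $\varepsilon\in(0,1)$.

**Achievability.** On $O_J=\{m<b\}$, take the profile $g_J=\chi(m)$ with

$$\chi(m)=\frac{(1+\varepsilon)b}{1-m/b}.$$

Then $\chi'\ge1+\varepsilon$ and $\chi''\le2\chi'^2/b$. For large $b$, (20) is at most $\kappa\chi'-\frac\varepsilon3m\chi'^2$. This is nonpositive for $m\ge3\kappa/\varepsilon$. For smaller $m$ it is at most $(1+2\varepsilon)\kappa$, if $b$ is large.

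Since $\langle\xi,\nabla g_J\rangle\ge0$, condition (6) holds whenever $\vartheta\le1/2$, with $\alpha=(1+2\varepsilon)\kappa+\varepsilon$ and $\eta=\varepsilon$.

Define the width by

$$\frac1{r^2}=\frac\varepsilon s+\frac1\tau,\qquad \tau(s)=s_0+\frac{B-s+\sqrt{(B-s)^2+s_0^2}}{2v}.$$

We have $-1/v\le\tau'\le0$, $|\tau^{(j)}|\le C\tau^{1-j}$ for $j\le3$, and $s_0/2\le r^2\le\min(s/\varepsilon,\tau)$. So (4) holds for large $s_0$, with $C_0$ independent of $s_0$ and $B$. Moreover,

$$(r^2)'=r^4\big(\varepsilon/s^2+\tau'/\tau^2\big)\ge-1/v,$$

which gives $\vartheta\le1/2$. Fix a large $s_0$, and then fix $Q_0$ to meet the feedback constraint. Theorem 2 applies with constants independent of $B$.

For $s\le B$ we have $\tau\ge s_0+(B-s)/v$. Hence

$$a(B)\le\alpha(1+\varepsilon/v)\log B+C.$$

If $q_{\max}>B$, then $\hat s+C\sqrt{\tau(\hat s)}>B$. This forces $\hat s\ge B-C$, and so $r(\hat s)\le C$. Therefore (7) gives

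$$P_\pi(B)\le CB^{\alpha(1+\varepsilon/v)}e^{-IB}.$$

The power tends to $\kappa$ as $\varepsilon\to0$.

**Converse.** Again observe only the queues in $J$. Take $g=\chi(m)$ with

$$\chi(m)=(1-\varepsilon)b\log(1+m/b),\qquad b\ge\frac2\varepsilon\max(\kappa,1/\gamma_-).$$

Then $\chi'=(1-\varepsilon)b/(b+m)$ and $\chi''\ge-\chi'/b$. So (20) is at least $\chi'(\kappa+\varepsilon m/2)\ge(1-\varepsilon)\kappa$.

Put $\alpha=(1-\varepsilon)\kappa-\varepsilon$ and $r^2=\tau=\tau_0+(B-s)/v$, so that $\vartheta=1/2$. Define

$$\Psi=Is+\alpha\log\tau+g(y/r).$$

This function has the form (5). For large $\tau_0$, every point of the box $\mathcal B=[0,B]^J$ is tame, with a constant independent of $B$ and $\tau_0$. So for large $\tau_0$, Lemma 3(a) gives $\mathcal M(D)\ge1$ on $\mathcal B$ under every policy.

*Step 1: a strict gain in many slots.* Let $\bar x=\frac12(\langle p^*,\lambda\rangle+\bar h(p^*))$. Call a slot *wasteful* if the conditional mean of $\langle p^*,D\rangle$, given the past, is at most $\bar x$. Cumulative departures cannot exceed cumulative arrivals. So over any horizon, the expected fraction of wasteful slots is at least

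$$\varphi:=1-\langle p^*,\lambda\rangle/\bar x>0.$$

Write $h=h(p^*)$. In a wasteful slot, the variable $h-\langle p^*,D\rangle\in[0,h]$ has mean at least $\bar h(p^*)-\bar x>0$. Truncating $h$ at a large constant gives

$$\mathbb Ee^{\langle p^*,X\rangle}-1\ge\mathbb E\big[e^{-h}(h-\langle p^*,D\rangle)\big]\ge c.$$

By the second bound of Lemma 3(a), $\mathcal M(D)\ge1+c/2$ in wasteful slots, once $\tau_0$ is large. Fix such a $\tau_0$, also large enough that $Is+\alpha\log\tau$ increases in $s$ for $s\le B$.

*Step 2: the range of $\Psi$.* Since $g\ge0$, we have $e^\Psi\ge cB^\alpha$ on $\mathcal B$ for $B\ge1$.

For $q\in\mathcal B$, put $x=B-s\ge0$. From $y_k\le x$ and $\langle w,y\rangle=0$, we get $|y|\le Cx$. Hence

$$\Psi(q)\le IB-Ix+C\log(2+x).$$

The gradient of $\Psi$ is bounded on the ball of radius $\ell=2\log\tau$ about $q$. So the same bound, with a larger $C$, holds on that ball. Thus $e^\Psi\le C_3e^{IB}$ on all these balls, with $C_3$ independent of $B$.

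*Step 3: balance.* Let $W=e^\Psi$ on $\mathcal B$ and $W=C_3e^{IB}$ elsewhere. By Step 2, for $q\in\mathcal B$ we have $W(q+X)\ge e^{\Psi(q+X)}$ on $\{Y\le\ell\}$. The conditional drift of $W$ is therefore:

- nonnegative on $\mathcal B$;
- at least $cB^\alpha$ on $\mathcal B$ in wasteful slots;
- at least $-C_3e^{IB}$ off $\mathcal B$.

Since $W$ is bounded, its time-averaged expected drift tends to zero. Hence

$$C_3e^{IB}P_\pi(B)\ge cB^\alpha\big(\varphi-P_\pi(B)\big).$$

So $P_\pi(B)\ge cB^\alpha e^{-IB}$, with $c$ independent of $\pi$ and $B$. Letting $\varepsilon\to0$ completes the proof. ∎
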